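# How Many Posterior Draws Reveal the Training Data? A Sharp Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wynne (2025) showed that a kernel built from the score function describes the features of the training data that a Bayesian posterior exposes. That paper left open how model complexity trades off against data set size. This paper determines the trade-off for a broad class of smooth models in fixed dimension. Given $T$ posterior draws, reconstruction of all $N$ training points in $\mathbb R^d$ passes from impossible to possible when the number of kernel eigenvalues above $T^{-1+o(1)}$ passes $Nd$. For Poisson regression with polynomial features of degree $r$, the threshold is

$$\log T=(1+o(1))\,\frac{(1+1/d)\,(d\cdot d!)^{1/d}}{r}\,N^{1/d}\log N .$$

The main tool is a stable identifiability theorem for moment problems at the parameter-counting threshold.

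## 1 Introduction

Bayesian analyses are often published together with their posterior draws. Wynne (2025) proposed a score matching attack on such releases and proved that its objective is a maximum mean discrepancy (MMD) between the true and reconstructed data. Two questions were left open. Can the kernel of this MMD measure quantitatively how vulnerable a model is? And how does a richer model, which helps the adversary, trade off against a larger training set, which hinders the adversary?

Knowing that the kernel is characteristic answers neither question. Consider Poisson regression with one covariate. The posterior determines the function $\theta\mapsto\sum_i e^{\theta x_i}$, and hence every $x_i$. Yet it will be shown that extracting the points takes $N^{(2+o(1))N}$ draws. With features $(1,x,\dots,x^r)$ it takes $N^{(2+o(1))N/r}$ draws. All these models identify their data, and what distinguishes them is the spectrum of the kernel.

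The contributions are as follows.

- **A sharp threshold.** Let $\mathcal N(T)$ count the kernel eigenvalues that are at least $1/T$, and fix any small $\eta,\varepsilon>0$. No attack locates more than $\mathcal N(T^{1+\eta})/d+O(1)$ points. If $\mathcal N(T^{1-\eta})\ge(1+\varepsilon)Nd$, an attack locates all of them (Theorem 3.4). The posterior may be multimodal or singular.
- **The order of the threshold.** For these models it occurs at $\log T\asymp N^{1/d}\log N$, and this order is attained without knowing the data distribution. Every analytic model needs $\log T\gtrsim N^{1/\min(p,d)}$, where $p$ is the number of parameters (Propositions 3.3 and 3.5).
- **Stable identifiability.** Any $(1+\varepsilon)Nd$ orthonormal polynomial statistics of degree $O(N^{1/d})$, together with an arbitrarily small proportion of low-order moments, stably determine a random sample (Theorem 4.3).
- **An exact trade-off** between feature degree and sample size in Poisson regression (Corollary 5.1).

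Section 2 gives the threat model. Section 3 treats posteriors by reducing them to polynomial statistics, which are studied independently in Section 4. Section 5 works out Poisson regression and Section 6 concludes. Three lemmas are proved in the Appendix.

### 1.1 Existing Work

Reconstruction from trained weights was demonstrated by Haim et al. (2022) and analysed at infinite width by Loo et al. (2024). Iurada et al. (2025) identified $p\gg Nd$ as a sufficient scale for random features, given the span of the training features. Further recovery guarantees appear in Tansley et al. (2026) and Shen et al. (2026). In the present setting $p$ is fixed, and $\mathcal N(T)$ takes over its role.

Another line of work considers an adversary who knows all points but one (Balle et al., 2022). It includes Fisher information bounds (Guo et al., 2022) and a transition under differential privacy (Cairney-Leeming et al., 2026). Privacy guarantees for posterior sampling (Wang et al., 2015; Zhou and Liu, 2026) also compare neighbouring data sets. They do not capture the protection that comes from the other $N-1$ points being unknown. Approximating a posterior through polynomial statistics, the idea behind Proposition 3.5, is used for computation by Huggins et al. (2017).

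For exact moments and free weights, generic identifiability up to the parameter count is known from algebraic geometry (Alexander and Hirschowitz, 1995; Chiantini et al., 2017). Casarotti and Mella (2023) deduce uniqueness from a rank condition at a larger number of points, and Theorem 4.3 follows that broad plan. These algebraic results give no noise tolerance as $N$ grows. Recovery through vanishing polynomials (Kunis et al., 2016; García et al., 2018) is the idea behind Proposition 3.3, but it loses a constant factor in the number of moments.

Theorem 4.4 adapts the integration by parts in the van Trees inequality (Gill and Levit, 1995). Lemma 4.2 uses a trace count in the style of Landau (1967).

### 1.2 Preliminaries

**General notation:** The data space is $\mathcal X=[-1,1]^d$ and the parameter space $\Theta\subset\mathbb R^p$ is a closed cube. The model and data distribution are fixed while $N\to\infty$, and constants $c,C$ may depend on them. "With high probability" (w.h.p.) means with probability tending to one. For $X=(x_1,\dots,x_N)$ write $P_X=\sum_i\delta_{x_i}$. Throughout, $L=\log T$.

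**Bayesian model notation:** The pairs $(x_i,y_i)\in\mathcal X\times\{0,1,2,\dots\}$ are i.i.d. with density $\mu$. It is assumed that $\sum_y\|\mu(\cdot,y)\|_{C^1(\mathcal X)}<\infty$ and $\mathbb Ee^{cy}<\infty$. Up to a term free of $\theta$,

$$\log l(\theta,x,y)=f(\theta,x)+y\langle\theta,\psi(x)\rangle-b(\theta).$$

Here $\psi$ is a polynomial map, and $f,b$ are real analytic near $\Theta\times\mathcal X$ and $\Theta$ respectively. Unlabelled models have $y=0$. The prior has a Lipschitz log-density on $\Theta$. The posterior is written $\pi_X$, with the labels suppressed.

**Score kernel:** With $\nabla f$ denoting the gradient in $\theta$, set

$$k_X(x,x')=\int\langle\nabla f(\theta,x),\nabla f(\theta,x')\rangle\,d\pi_X(\theta).$$

This is the kernel of Wynne (2025) with the finite-rank part $y\psi-\nabla b$ of the score removed. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues on $L^2(\mathcal X,dx)$, and put

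$$\mathcal N_X(T)=\#\{j:\lambda_j\ge1/T\}.$$

**Polynomials:** $\mathcal P_n$ denotes the polynomials of degree at most $n$ on $\mathcal X$. Three standard facts are used, for degree at most $n$ in a fixed number of variables.

- (P1) On a cube of side $s\le2$, a polynomial and its gradient are bounded by $(2+n/s)^C$ times its $L^2$ norm there (Markov and Nikolskii inequalities).
- (P2) The coefficient norm, the $L^2$ norm on a fixed cube, and the supremum on a fixed cube or complex polydisc agree up to factors $e^{O(n)}$. The supremum on a polydisc of radius $t\ge1$ is at most $(Ct)^n$ times that on the unit cube.
- (P3) For $0\ne q\in\mathcal P_n$, the set $\{x\in\mathcal X:|q(x)|\le s^n\|q\|_\infty\}$ has volume at most $Cs$ (Brudnyi and Ganzburg, 1973).

## 2 Threat Model and Adversary Goal

### 2.1 Threat Model

The adversary knows the model, $N$ and $\mu$, and receives $T$ independent draws from $\pi_X$. No training point is known, and computation is unrestricted. The attack in Proposition 3.3 does not use $\mu$.

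Let $\theta_0$ maximise the expected log-likelihood on $\Theta$, and let $K(\theta)=\mathbb E\log\frac{l(\theta_0,x,y)}{l(\theta,x,y)}\ge0$.

**Assumption 2.1.** $\operatorname{Var}\log\frac{l(\theta_0,x,y)}{l(\theta,x,y)}\le CK(\theta)$ on $\Theta$.

**Assumption 2.2.** $f$ is entire of finite order: $|f(z)|\le C\exp(C|z|^\kappa)$ on $\mathbb C^{p+d}$ for some $\kappa>0$.

**Assumption 2.3.** For every finite signed measure $\nu$ on $\mathcal X$ and every multi-index $\alpha$,

$$\Big|\int x^\alpha d\nu\Big|\le(|\alpha|+2)^{C(|\alpha|+2)}\sup_{\theta\in\mathbb C^p,\,|\theta|\le C}\Big\|\int\nabla^2f(\theta,x)\,d\nu(x)\Big\|.$$

Assumption 2.1 holds for well-specified models with bounded log-likelihood ratios, and whenever $K(\theta)\ge c|\theta-\theta_0|^2$. It does not require an identifiable parameter. Assumption 2.3 is a quantitative form of the kernel being characteristic.

**Example 2.4.** Poisson regression has $f=-e^{\langle\theta,\psi(x)\rangle}$. If $\psi$ contains the constant and linear monomials, then $-x^\alpha$ is a derivative of $f$ of order $|\alpha|+2$ at $\theta=0$. Cauchy's estimate gives Assumption 2.3.

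The same reasoning applies to the neural energy-based model $f=\sum_{j=1}^Ja_j\sin(\langle w_j,x\rangle+c_j)$, with $b$ its log-partition function. One differentiates $\partial_{a_1}\partial_{c_1}f$ at $w_1=0$ and $c_1\in\{0,\pi/2\}$. When well specified, both models satisfy all three assumptions.

### 2.2 Adversary Goal

**Definition 2.5.** An attack outputs $N$ points. It *locates* $x_i$ if one of them is within $N^{-7}$ of $x_i$.

The tolerance must shrink, because a grid already approximates every point to order $N^{-1/d}$. The successful attacks below have error at most $\exp(-N^{1/d})$. The threshold is therefore the same for every tolerance between this value and $N^{-7}$.

## 3 Recovering Training Data from Bayesian Posteriors

Except in Proposition 3.5, this section assumes Assumption 2.1 and $\log^4N\le L\le N^2$. Fixed powers of $N$ are then $T^{o(1)}$.

### 3.1 Recovering Training Data

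The random kernel is first compared with a deterministic one. Put $\omega=e^{-NK}$ and let $\|\cdot\|_\omega$ be the norm of $L^2(\Theta,\omega\,d\theta)$. Choose a polynomial $f_n$ of degree $n$ with

$$|f-f_n|+|\nabla f-\nabla f_n|\le T^{-4}\quad\text{on }\Theta\times\mathcal X.$$

Chebyshev expansion allows $n=O(L)$. Under Assumption 2.2 the Taylor error is $e^{O(n)}n^{-n/\kappa}$, and we take $n=O(L/\log L)$. Write the singular value decomposition

$$\nabla f_n(\theta,x)=\sum_js_j\,h_j(\theta)\,e_j(x).\tag{1}$$

Here $s_1\ge s_2\ge\cdots$, the $e_j\in\mathcal P_n$ are orthonormal in $L^2(\mathcal X)$, and the vector fields $h_j$ are orthonormal for $\|\cdot\|_\omega$. Set $s_j=0$ beyond the rank.

**Lemma 3.1.** *W.h.p. $\max_iy_i\le\log^2N$ and, uniformly on $\Theta$,*

$$\pi_X\le T^{o(1)}\omega+T^{-4},\qquad\omega\le T^{o(1)}\pi_X+T^{-4}.$$

*Consequently $\lambda_j+T^{-4}=T^{o(1)}(s_j^2+T^{-4})$, uniformly in $j$.*

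The proof is in Appendix A.

Next, divide $\Theta$ into *small cubes* of side comparable to $1/N$. On each of them $\omega$ varies by a bounded factor. Let $Z\in\mathcal X^N$ and $\nu=P_X-P_Z$, and let $u$ be $\int f(\cdot,x)\,d\nu(x)$ plus an affine function. Replacing $f$ by $f_n$ and applying (P1) on each small cube gives

$$\omega^{1/2}(|u|+|\nabla u|)\le T^{o(1)}(\|u\|_\omega+T^{-4}),\qquad\omega^{1/2}|\nabla u|\le T^{o(1)}(\|\nabla u\|_\omega+T^{-4}).\tag{2}$$

Two attacks are considered. A posterior depends only on the points and on $a=\sum_iy_i\psi(x_i)$.

- The **likelihood attack** maximises the likelihood of the draws over a grid of spacing $T^{-3}$ of pairs $(Z,a)\in\mathcal X^N\times[-N^2,N^2]^p$.
- The **resampling attack** samples a data set, with points $Z$, from the conditional law of the training set given the draws.

**Lemma 3.2.** *For either attack let $\nu=P_X-P_Z$ and $u=\log(\pi_X/\pi_Z)$. Let $M(t)$ be the supremum of $|u|$ on the polydisc of radius $t$ about $\theta_0$, and let $k=\lfloor L/(4\log N)\rfloor$. W.h.p.*

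$$\|\nabla u\|_\omega\le T^{-1/2+o(1)},\qquad M(t)\le T^{-1/4+o(1)}+M(R)(Ct/R)^k,\tag{3}$$

*for fixed $t>0$ and any $R\ge2t$ such that $u$ is holomorphic on the polydisc of radius $R$. If Assumptions 2.2 and 2.3 hold and $L\ge N^{1/d}$, then also*

$$\Big|\int x^\alpha d\nu\Big|\le(|\alpha|+2)^{C(|\alpha|+2)}\,T^{-c}\quad\text{for all }\alpha.\tag{4}$$

*Proof.* The grid has $e^{O(NL)}$ elements. W.h.p. one of them has log-density within $T^{-2}$ of $\log\pi_X$. Apply Markov's inequality to the square root of the likelihood ratio against this element. It shows that a grid density $\pi'$ is selected with probability at most $3(\int\sqrt{\pi'\pi_X})^T$. By a union bound, the selected density is w.h.p. within Hellinger distance $T^{-1/2+o(1)}$ of $\pi_X$.

The resampled data set has the same joint law with the draws as the true one. Its posterior is therefore equally close to the selected density, and so the same Hellinger bound holds for both attacks.

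Now $(1-e^{-u/2})^2\ge c\min(1,u^2)$, and $|u|\le N^C$ on $\Theta$. Hence $\int u^2d\pi_X\le T^{-1+o(1)}$. Lemma 3.1 and (2) give the first bound in (3). They also give $|u|\le T^{-1/2+o(1)}$ on a cube of side $1/N$ with corner $\theta_0$.

The Taylor polynomial of $u$ of degree $k$ has error at most $2M(R)(s/R)^k$ at radius $s\le R/2$. Use this with $s=1/N$, extrapolate the polynomial by (P2), and use it again with $s=t$. This gives

$$M(t)\le(CNt)^kT^{-1/2+o(1)}+M(R)(Ct/R)^k,$$

which is the second bound in (3).

Under Assumption 2.2 take $R=k^{1/\kappa}$, so that $M(R)\le N^Ce^{Ck}$. Since $\log k\ge c\log N$, it follows that $M(t)\le T^{-c}$. Finally $\nabla^2u=\int\nabla^2f\,d\nu$, so Cauchy's estimate and Assumption 2.3 give (4). ∎

**Proposition 3.3.** *Suppose that Assumptions 2.2 and 2.3 hold, or that the model is logistic regression with $f=-\log(1+e^{\langle\theta,(1,x)\rangle})$. There is a constant $C_0$ such that, with $T=\lceil\exp(C_0N^{1/d}\log N)\rceil$ draws, the likelihood attack w.h.p. recovers every point to within $\exp(-N^{1/d})$.*

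*Proof.* We first show that, for any constants $C_1,C_2$, a large enough $C_0$ gives

$$\Big|\int x^\alpha d\nu\Big|\le e^{-C_2N^{1/d}}\qquad\text{for }|\alpha|\le C_1N^{1/d}.\tag{5}$$

In the first case this follows from (4).

In the logistic case, $u$ is holomorphic and bounded by $N^C$ on a fixed complex neighbourhood of the segment from $\theta_0$ to $0$. Apply (3) with small fixed radii, and then the three-circles theorem along a fixed chain of balls. This gives $|u|\le N^Ce^{-ck}$ on a fixed polydisc about $0$.

The derivative of $\log(1+e^s)$ of order $2j$ at zero is $(4^j-1)B_{2j}/(2j)$, where $B_{2j}$ is a Bernoulli number. Its modulus is at least $(2j)!/C^j$. Apply $\partial^\alpha$ to $u$ in the slopes, and differentiate two or three times in the intercept so that the total order is even. Cauchy's estimate gives $|\int x^\alpha d\nu|\le C^{|\alpha|}N^Ce^{-ck}$, and (5) follows.

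Now let $z\in Z\setminus X$. Lemma 4.1 supplies a polynomial $q$ of degree $O(N^{1/d})$ that vanishes on $X$ and equals one at $z$. Then

$$1\le\int q^2dP_Z=\Big|\int q^2d\nu\Big|\le\frac{e^{(C-C_2)N^{1/d}}}{\operatorname{dist}(z,X)^2}.$$

So every point of $Z$ is within $e^{(C-C_2)N^{1/d}/2}$ of $X$.

Next take $q$ from the same lemma vanishing on $X\setminus\{x_i\}$, with $q(x_i)=1$. By (5), $\int q\,dP_Z\ge1/2$. The Lipschitz constant of $q$ is $e^{O(N^{1/d})}$. For large $C_2$, the points of $Z$ therefore cannot all be that close to $X\setminus\{x_i\}$, and one of them is close to $x_i$. ∎

### 3.2 Characterisation of Reconstruction

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold, let $\log^4N\le\log T\le N^2$, and fix $\eta,\varepsilon\in(0,1)$.*

*(a) Every attack w.h.p. locates at most $\mathcal N_X(T^{1+\eta})/d+C_\eta$ training points.*

*(b) Suppose also that Assumption 2.3 holds and that w.h.p. $\mathcal N_X(T^{1-\eta})\ge(1+\varepsilon)Nd$. Then some attack w.h.p. recovers all $N$ points to within $\exp(-N^{1/d})$.*

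*Proof of (a).* The plan is to simulate the draws from a few polynomial statistics and then apply Theorem 4.4.

Let $D=\#\{j:s_j^2\ge T^{-1-\eta/2}\}$. By Lemma 3.1, $D\le\mathcal N_X(T^{1+\eta})$ w.h.p.

The sublevel sets of an analytic function on a closed cube have a uniformly bounded number of connected components (van den Dries and Miller, 1996). Consider the levels $t=j\eta L/10$ for $1\le j\le\lceil10/\eta\rceil+1$. For each level, choose a base point $\theta_*$ in every component of $\{NK\le t\}$. This gives $O_\eta(1)$ base points. Let $F$ consist of

$$\sum_ie_j(x_i)\ \ (j\le D),\qquad\sum_if_n(\theta_*,x_i)\ \ (\text{all }\theta_*),\qquad\sum_iy_i\psi(x_i).$$

Let $\tilde X$ be a conditionally independent copy of $X$ given $F$ and the labels. W.h.p. both data sets satisfy Lemma 3.1. Put $u=\int f\,d(P_X-P_{\tilde X})$, so that $\pi_{\tilde X}\propto\pi_Xe^{-u}$. By (1) and (P1),

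$$\|\nabla u\|_\omega\le T^{-1/2-\eta/4+o(1)}.$$

Also $|u|\le2NT^{-4}$ at each base point.

Take $\theta$ in $\Omega=\{NK\le(1+\eta/10)L\}$, and let $t$ be the least level with $t\ge NK(\theta)$. Join $\theta$ to the base point of its component of $\{NK\le t\}$, passing through small cubes that meet the component. The path can be chosen of length at most $N^C$, and $NK\le t+C$ along it. Integrating (2) along the path gives

$$|u(\theta)|\le T^{-1/2-\eta/4+o(1)}e^{t/2}\le T^{-1/2-\eta/5+o(1)}\,\omega(\theta)^{-1/2}.$$

It follows that $\sup_\Omega|u|=o(1)$ and $\int_\Omega u^2d\pi_X=o(1/T)$. Both posteriors give mass $o(1/T)$ to the complement of $\Omega$. Their squared Hellinger distance is thus $o(1/T)$.

Replacing the $T$ draws by draws from $\pi_{\tilde X}$ therefore changes their joint law with the training set by $o(1)$ in total variation. After this replacement, the attack is a randomised function of $F$ and the labels. Theorem 4.4 with $\rho=N^{-7}$ and $n=O(N^2)$ proves (a).

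*Proof of (b).* If $L\ge C_0N^{1/d}\log N$, discard the surplus draws and use Proposition 3.3. Otherwise use the resampling attack, and note that $n=O(N^{1/d})$.

Let $D=\#\{j:s_j^2\ge T^{-1+\eta/2}\}$. Lemma 3.1 and the hypothesis give $D\ge(1+\varepsilon)Nd$. Since $D\le\dim\mathcal P_n\le C(L/\log L)^d$, we have $L\asymp N^{1/d}\log N$. Define the deterministic space

$$V=\Big\{\sum_{j\le D}c_je_j\ :\ \sum_{j\le D}c_js_j^{-1}h_j\text{ is orthogonal to all constant vector fields}\Big\}.$$

Its dimension is at least $D-p\ge(1+\varepsilon/2)Nd$.

Take $u,\nu$ from Lemma 3.2. Then $\nabla u$ equals $\int\nabla f_n\,d\nu$ plus a constant vector, up to an error $2NT^{-4}$. For a unit vector $g=\sum c_je_j\in V$, pair this identity with $\sum c_js_j^{-1}h_j$, whose norm is at most $T^{1/2-\eta/4}$. By (1) and (3),

$$\Big|\int g\,d\nu\Big|\le T^{-\eta/4+o(1)}.$$

By (4) and (P2), a bound $T^{-c}$ also holds for unit vectors $g\in\mathcal P_m$, where $m=\lfloor c'N^{1/d}\rfloor$ and $c'>0$ is small enough.

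Each of $X$ and $Z$ is an i.i.d. sample from the $x$-marginal of $\mu$. Theorem 4.3 applies with $\delta$ a small negative power of $T$, and proves (b). ∎

Since $\mathcal N_X(T^2)\le C(L/\log L)^d$ w.h.p., part (a) and Proposition 3.3 place the threshold at $\log T\asymp N^{1/d}\log N$ for every model satisfying the three assumptions. The spectrum determines its position on that scale.

A coarser bound needs none of the three assumptions.

**Proposition 3.5.** *For every model of Section 1.2 and every $T\ge1$, every attack w.h.p. locates at most $C(\log NT)^{\min(p,d)}$ points.*

*Proof.* The claim is trivial if $L>N^2$. Otherwise approximate $f$ within $(NT)^{-2}$ by a polynomial of degree $n=O(\log NT)$. This polynomial is a sum of at most $(n+1)^{\min(p,d)}$ products $a(\theta)g(x)$. Let $F$ consist of the sums $\sum_ig(x_i)$ and of $\sum_iy_i\psi(x_i)$. Data sets with equal $F$ have posteriors within $O(1/(NT^2))$ in total variation. Conclude as in part (a). ∎

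For logistic regression satisfying Assumption 2.1, the two propositions show that the required number of draws is $\exp(N^{1/d+o(1)})$.

## 4 Recovering Training Data from Polynomial Statistics

### 4.1 Recovering Training Data

In this subsection a *sample* is an i.i.d. sample from a fixed bounded density on $\mathcal X$. Two lemmas are needed. They are proved in Appendices B and C.

**Lemma 4.1.** *W.h.p. a sample $Z$ of size $M$ is $M^{-3}$-separated and has the following property. For every nonempty $J\subset Z$ and every $x\in\mathcal X\setminus J$, there is a polynomial $q$ with*

$$q|_J=0,\qquad q(x)=1,\qquad\deg q\le C|J|^{1/d},\qquad\|q\|_\infty\le\frac{e^{CM^{1/d}}}{\operatorname{dist}(x,J)}.$$

For empty $J$ we use $q=1$.

**Lemma 4.2.** *Let $W\subset\mathcal P_n$ be a subspace with $\dim W\ge cn^d$, where $n$ is large, and let $0<s<1$. With probability at least $1-Cs$, a sample point $x$ has the following property. For each $v\in\mathbb R^d$ there is $g\in W$ with $\|g\|_{L^2}\le1$ and $\langle\nabla g(x),v\rangle\ge(s/C)^{dn}|v|$.*

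**Theorem 4.3.** *Fix $\varepsilon>0$. Let $cN^{1/d}\le m\le n\le CN^{1/d}$, and let $V\subset\mathcal P_n$ be a deterministic subspace with $\dim V\ge(1+\varepsilon)Nd$. Let $\Phi$ list an orthonormal basis of $V$ followed by one of $\mathcal P_m$, and put $S(X)=\sum_i\Phi(x_i)$. Suppose that $\log(1/\delta)/N^{1/d}\to\infty$.*

*Let $X,X'$ be arbitrarily coupled samples of size $N$ such that $|S(X)-S(X')|\le\delta$ w.h.p. Then w.h.p. some permutation $\sigma$ satisfies*

$$\max_i|x_i-x'_{\sigma(i)}|\le\delta^{1/11}.$$

A well-conditioned Jacobian shows only that solutions are isolated, and there could still be $e^{O(N\log N)}$ of them. The proof uses the spare $\varepsilon Nd$ statistics to show that most points of $X'$ can be guessed from $X$ even after a few points of $X$ are erased. Resampling the erased points then yields a relation among only $o(N)$ points, which the low-order moments force to be trivial.

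*Proof.* Factors $e^{O(N^{1/d})}$ are $\delta^{-o(1)}$ and are absorbed without comment. Permute $X$ and $X'$ independently at random. Set

$$M=\lfloor(1+\varepsilon/3)N\rfloor,\qquad M'=\lfloor(1+2\varepsilon/3)N\rfloor,\qquad\Lambda=e^{\log^2N}.$$

Let $Q(x)$ be the cell containing $x$ in a grid of side $\delta^{1/2}$, and put $U=Q(x_1')$.

**Step 1: the Jacobian.** Let $Z$ be a sample of size $M'$. We claim that w.h.p.

$$|DS(Z)v|\ge\delta^{o(1)}|v|\qquad\text{for all }v\in(\mathbb R^d)^{M'}.\tag{6}$$

The space $W_i=\{g\in V:\nabla g(z_j)=0\text{ for all }j\ne i\}$ is independent of $z_i$ and has dimension at least $\varepsilon Nd/3$. Apply Lemma 4.2 with $s\to0$ slowly enough that $(s/C)^{dn}=\delta^{o(1)}$. Let $B$ be the set of indices at which its conclusion fails. W.h.p. $|B|=o(N)$. For $i\notin B$, testing against the resulting $g\in W_i$ gives $|v_i|\le\delta^{-o(1)}|DS(Z)v|$.

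For $i\in B$, use Lemma 4.1 to find $q$ with $q(z_i)=1$ that vanishes at the other points indexed by $B$. For $v_i\neq0$, the polynomial $q(z)^2\langle z-z_i,v_i/|v_i|\rangle$ has degree $o(N^{1/d})$, so it lies in $\mathcal P_m$. Its gradient is $v_i/|v_i|$ at $z_i$ and zero at the other points indexed by $B$. Hence

$$|v_i|\le\delta^{-o(1)}\Big(|DS(Z)v|+\sum_{j\notin B}|v_j|\Big),$$

and (6) follows.

**Step 2: a short list.** Let $Y=S(Z)+N\delta\xi$, where $\xi$ is an independent standard Gaussian vector. Let $G$ be the event that (6) holds and $|Y-S(Z)|\le N^2\delta$. It occurs w.h.p.

A real algebraic set in $\mathbb R^a$ defined in degree at most $k$ has at most $k(2k-1)^{a-1}$ connected components (Milnor, 1964). Adding a slack variable shows that

$$\{Z'\in\mathbb R^{M'd}:|S(Z')-Y|\le N^2\delta\}$$

has $e^{O(N\log N)}$ components. On $G$, Taylor's theorem gives, for $|v|=\delta^{3/4}$,

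$$|S(Z+v)-S(Z)|\ge\delta^{3/4+o(1)}-\delta^{3/2-o(1)}>2N^2\delta.$$

So the component containing $Z$ lies within $\delta^{3/4}$ of $Z$, and it meets at most $2^{M'd}$ products of cells. Given $G$ and $Y$, the sequence $(Q(z_j))_j$ therefore takes only $e^{O(N\log N)}$ values.

Apply the entropy chain rule under the law conditioned on $G$. Some $j\le M'-M$ satisfies

$$H\big(Q(z_j)\mid Y,z_1,\dots,z_{j-1}\big)\le C\log N.$$

List the cells whose conditional probability is at least $1/\Lambda$. There are at most $\Lambda$ of them. By Markov's inequality, the list misses $Q(z_j)$ with probability at most $C/\log N+\mathbb P(G^c)$.

This list is computed from $S(z_j,\dots,z_{j+M-1})+N\delta\xi$ and the remaining points, which are independent and can be simulated. Apply the procedure to $(X',X^+)$, where $X^+$ is a fresh sample of size $M-N$. Because of the Gaussian noise, replacing $S(X')$ by $S(X)$ changes its success probability by $o(1)$. Fixing the auxiliary randomness gives a *symmetric* function $\mathcal L$ of $M$ points with

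$$|\mathcal L|\le\Lambda,\qquad\mathbb P\big(U\in\mathcal L(X,X^+)\big)\to1.\tag{7}$$

**Step 3: a list survives erasure.** Let $I\subset[N]$ be an independent uniform subset of size $r=\lfloor N/\log^4N\rfloor$, and let $R$ be its complement. For a set $A\subset[N]$ write $p(u\mid X_A)=\mathbb P(U=u\mid X_A)$. We claim that

$$p(U\mid X_R)\ge\Lambda^{-4}\quad\text{w.h.p.}\tag{8}$$

Fix $\gamma>0$. Call $(u,X)$ *fragile* if $\mathbb P_I\big(p(u\mid X_R)<\Lambda^{-4}\big)>\gamma$. It suffices to show that $(U,X)$ is fragile with probability less than $2\gamma$ for large $N$. Suppose not, and define

$$\phi_u(X)=p(u\mid X)\,\mathbf 1\{(u,X)\text{ fragile}\},\qquad\beta(j)=\sum_u\mathbb E\Big[\mathbb E[\phi_u(X)\mid x_1,\dots,x_j]^2\Big].$$

Each $\phi_u$ is symmetric. The function $\beta$ is nondecreasing and at most one.

Let $\bar\phi_u$ be the average of $\phi_u$ over all $N$-subsets of $(X,X^+)$. By (7) and the symmetry of $\mathcal L$, we have $\mathbb E\sum_{u\in\mathcal L}\bar\phi_u\ge\gamma$. Cauchy–Schwarz gives

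$$\gamma^2/\Lambda\le\mathbb E\sum_u\bar\phi_u^2=\mathbb E\,\beta(|A\cap A'|),$$

where $A,A'$ are independent uniform $N$-subsets of $[M]$. The equality holds because the two subsamples are independent given their common points. Except with probability $e^{-cN}$, we have $|A\cap A'|\le(1-c)N$. Therefore

$$\beta(j)\ge\gamma^2/(2\Lambda)\qquad\text{for }j\ge(1-c)N.\tag{9}$$

Now take $s=\lceil\log^3N\rceil$ independent copies $R_1,\dots,R_s$ of $R$. Their intersection $R_*$ has size at least $N-sr=N-o(N)$. Since $\phi_u\le p(u\mid X)$,

$$\mathbb E\,\beta(|R_*|)\le\mathbb E\big[\mathbf 1\{(U,X)\text{ fragile}\}\,p(U\mid X_{R_*})\big].$$

For a fragile pair, some $i$ has $p(U\mid X_{R_i})<\Lambda^{-4}$, except with probability $(1-\gamma)^s$.

For each $i$, condition on the sets $R_1,\dots,R_s$ and on $X_{R_i}$, which determine $X_{R_*}$. At most $\Lambda^2$ cells $u$ have $p(u\mid X_{R_*})\ge\Lambda^{-2}$. Hence

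$$\mathbb P\big(p(U\mid X_{R_i})<\Lambda^{-4},\ p(U\mid X_{R_*})\ge\Lambda^{-2}\big)\le\Lambda^{-2}.$$

Altogether $\mathbb E\,\beta(|R_*|)\le(1-\gamma)^s+(s+1)\Lambda^{-2}=o(1/\Lambda)$. This contradicts (9) and proves (8).

**Step 4: most points agree.** Let $J=\{j:p(Q(x_j')\mid X_R)<\Lambda^{-4}\}$. By (8) and exchangeability, $|J|=o(N)$ w.h.p. Let $\Gamma$ record $J$ and the cells $Q(x'_j)$ for $j\notin J$. Given $(I,X_R)$, it takes at most $(\Lambda^4+1)^N$ values.

Draw a conditionally independent copy $(\tilde X,\tilde X')$ of $(X,X')$ given $(I,X_R,\Gamma)$. Then $\tilde X_R=X_R$, and $\tilde x'_j$ shares a cell with $x'_j$ for $j\notin J$. Subtracting the two approximate equalities of statistics gives, w.h.p.,

$$\Big|\int\Phi\,d\nu\Big|\le\delta^{1/2-o(1)},\qquad\nu=P_{X_I}-P_{X'_J}-P_{\tilde X_I}+P_{\tilde X'_J}.\tag{10}$$

Put $\rho=\delta^{1/10}$. For fixed $\gamma>0$, let $E$ be the event that at least $\gamma r$ points of $X_I$ lie within $\rho$ of $\tilde X\cup\tilde X'$. If $X_I$ were replaced by a fresh sample, $E$ would have probability at most $2^r(CN\rho^d)^{\gamma r}$. On the other hand, given $(I,X_R)$, the mutual information between $X_I$ and $(\tilde X,\tilde X')$ is at most $H(\Gamma\mid I,X_R)\le5N\log^2N$. The data processing inequality gives

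$$\mathbb P(E)\le\frac{5N\log^2N+\log2}{c\gamma r\log(1/\delta)}\to0.$$

Suppose that some $x\in X_I$ is farther than $\rho$ from each of $X'$, $\tilde X$ and $\tilde X'$. W.h.p. all four samples satisfy Lemma 4.1. Multiply the four polynomials that equal one at $x$ and vanish respectively on $X_I\setminus\{x\}$, $X'_J$, $\tilde X_I$ and $\tilde X'_J$. The product has degree $o(N^{1/d})\le m$ and norm at most $\delta^{-3/10-o(1)}$. Its integral against $\nu$ is one, which contradicts (10).

So w.h.p. all but $\gamma r$ points of $X_I$ are within $\rho$ of $X'$. The set $I$ is uniform and independent of $(X,X')$, and $\gamma$ is arbitrary. Hence w.h.p. all but $o(N)$ points of $X$ are within $\rho$ of $X'$.

**Step 5: all points agree.** By separation, the pairs at distance at most $\rho$ form a matching. The unmatched sets $X_0,X_0'$ have size $o(N)$ and satisfy $|S(X_0)-S(X'_0)|\le\rho\,\delta^{-o(1)}$. For $x\in X_0$, test this against the product of the polynomials from Lemma 4.1 for $X_0\setminus\{x\}$ and $X'_0$. The result is

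$$\operatorname{dist}(x,X_0')\le\rho\,\delta^{-o(1)}\le\delta^{1/11}.$$

Separation now gives the permutation. ∎

### 4.2 Characterisation of Reconstruction

The converse holds even when the statistics are known exactly.

**Theorem 4.4.** *Let the data be as in Section 1.2. For each label vector $\mathbf y$, let $F_{\mathbf y}:\mathcal X^N\to\mathbb R^D$ be a polynomial map of degree at most $n$, where $n\ge1$. Let $Z$ be a list of $N$ points computed, possibly at random, from $\mathbf y$ and $F_{\mathbf y}(X)$. Then*

$$\mathbb P\big(\text{more than }D/d\text{ of the }x_i\text{ lie within }\rho\text{ of }Z\big)\le C\rho N^4n.$$

*Proof.* We may assume $D<Nd$. Fix the randomisation and $\mathbf y$, and write $F=F_{\mathbf y}$. Smooth functions are dense for convergence in probability. We may therefore take the coordinates $z_1,\dots,z_{Nd}$ of $Z$ to be smooth functions of $F(X)$, at the cost of replacing $\rho$ by $2\rho$.

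Let $\Pi(X)$ be the orthogonal projection onto $\ker DF(X)$. Outside a proper algebraic set, $\Pi=\mathrm{Id}-A^\top(AA^\top)^{-1}A$ for a fixed selection $A$ of rows of $DF$. On almost every coordinate line, each entry of $\Pi$ is thus a rational function of degree at most $2Dn$ that is bounded by one. It has $O(Nn)$ monotone pieces, and so has total variation $O(Nn)$.

Choose a smooth nondecreasing $\zeta$ with $|\zeta|\le3\rho$ and $\zeta'=1$ on $[-2\rho,2\rho]$. Index the scalar coordinates of $X$ by $a,b\in[Nd]$, and set $\chi_a=\sum_k\zeta(X_a-z_k)$. Since $\Pi$ annihilates the gradient of any function of $F$,

$$\sum_{a,b}\Pi_{ab}\,\partial_b\chi_a=\sum_a\Pi_{aa}\sum_k\zeta'(X_a-z_k)\ge0.\tag{11}$$

On the event in question, the inner sum on the right is at least one for $D+1$ indices $a$. The numbers $1-\Pi_{aa}$ are nonnegative and sum to at most $D$. So (11) is at least one on that event.

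Multiply (11) by $\prod_i\mu(x_i,y_i)$, integrate each term by parts in $X_b$, and sum over $\mathbf y$. We have $|\chi_a|\le3\rho Nd$. Together with the variation bound and $\sum_y\|\mu(\cdot,y)\|_{C^1}<\infty$, this bounds each of the $(Nd)^2$ terms by $C\rho N^2n$, boundary terms included. ∎

## 5 Example: Poisson Regression

Consider well-specified Poisson regression in which $\psi$ lists all monomials of degree at most $r$, where $r\ge1$. Let the covariate density be $C^1$ and let $\theta_0$ be interior to $\Theta$. Define

$$\tau_*=\frac{(1+1/d)\,(d\cdot d!)^{1/d}}{r}.$$

**Corollary 5.1.** *Let $\log T\sim\tau N^{1/d}\log N$ with $\tau>0$. If $\tau>\tau_*$, some attack w.h.p. locates every point. If $\tau<\tau_*$, every attack w.h.p. locates at most a fraction $(\tau/\tau_*)^d+o(1)$ of the points.*

*Proof.* Put $h=\theta-\theta_0$ and $w=e^{\langle\theta_0,\psi\rangle}$. Here $K(\theta)\asymp|h|^2$, and all three assumptions hold. By Lemma 3.1 it suffices to study the quadratic form

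$$\mathcal E(g)=\Big\|\int\nabla f(\cdot,x)g(x)\,dx\Big\|_\omega^2,\qquad\|g\|_{L^2}=1.$$

Let $k\asymp N^{1/d}$.

*Upper bound.* Expand $\nabla f=-\psi we^{\langle h,\psi\rangle}$ to order $k$ in $h$. As functions of $x$, the retained terms lie in $w\mathcal P_{r(k+1)}$. The remainder is at most $(C|h|)^{k+1}/(k+1)!$. Moreover $\int|h|^{2k+2}\omega\,d\theta\le(Ck/N)^{k+1}$. Thus

$$\mathcal E(g)\le e^{O(k)}(Nk)^{-k}\qquad\text{for }g\perp w\mathcal P_{r(k+1)}.$$

*Lower bound.* Let $g\in w^{-1}\mathcal P_{rk}$. By (P2), some $|\alpha|\le rk$ has $|\int gw\,x^\alpha|\ge e^{-O(k)}$. The monomial $x^\alpha$ is a product of exactly $k$ entries of $\psi$. So $G(h)=\int gw\,e^{\langle h,\psi\rangle}dx$ has a Taylor coefficient of order $k$ with modulus at least $e^{-O(k)}/k!$. Up to sign, $G$ is the intercept component of $\int\nabla f\,g$.

Take $t=c\sqrt{k/N}$, with $c$ small enough that the cube $|h|_\infty\le t$ lies in $\Theta$. On this cube $\omega\ge e^{-O(k)}$. By (P2), the Taylor polynomial of $G$ of degree $2k$ has $L^2$ norm at least $e^{-O(k)}t^k/k!$ there. The remainder is at most $(Ct)^{2k}/(2k)!$, which is negligible. Thus

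$$\mathcal E(g)\ge e^{-O(k)}(Nk)^{-k}\qquad\text{for }g\in w^{-1}\mathcal P_{rk}.$$

Now $\dim\mathcal P_{rk}\sim(rk)^d/d!$ and $\log(Nk)\sim(1+1/d)\log N$. By the min–max principle, for each fixed $s\in(0,2)$, w.h.p.

$$\mathcal N_X(T^s)=(1+o(1))\,(s\tau/\tau_*)^d\,Nd.$$

Apply Theorem 3.4 with $\eta$ and $\varepsilon$ arbitrarily small. ∎

The threshold does not depend on the prior, the true parameter or the covariate density. To leading order in the exponent, doubling the degree of the features takes the square root of the number of draws needed.

## 6 Conclusion and Future Directions

For the models considered, the spectrum of the score kernel governs reconstruction from posterior draws. Each located point costs $d$ eigenvalues above the sampling noise, and slightly more than $d$ per point suffices to recover the whole training set.

Several questions remain. The attack that attains the sharp constant uses the data distribution; without it, only the order of $\log T$ is established. Neither attack is computationally efficient. Logistic regression is not entire, and its bounds on $\log T$ differ by a factor of order $\log N$. Finally, the impossibility results concern the precise recovery of individual points. They do not rule out membership inference, or the leakage of summary statistics demonstrated by Wynne (2025).

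## A Proof of Lemma 3.1

The exponential moment gives $\max_i y_i\le\log^2N$ w.h.p. Truncating the labels at this level changes the means and variances of the log-likelihood ratios by $o(1/N)$.

Apply Bernstein's inequality and Assumption 2.1 on an $N^{-2}$-net of $\Theta$, and extend to all of $\Theta$ by Lipschitz continuity. W.h.p., for all $\theta$,

$$\Big|\sum_i\log\frac{l(\theta_0,x_i,y_i)}{l(\theta,x_i,y_i)}-NK(\theta)\Big|\le C\sqrt{NK(\theta)\log N}+C\log^3N.$$

Since $K\ge0$, and $NK\le C$ within distance $1/N$ of $\theta_0$, the corresponding normalising constant is $e^{O(\log^3N)}$. So $|\log\pi_X+NK|$ obeys a bound of the same form.

Where $NK\le5L$ this bound is $o(L)$. Elsewhere both $\pi_X$ and $\omega$ are at most $T^{-4}$. This proves the two inequalities. The statement on eigenvalues follows from the min–max principle, because $\nabla f$ is bounded and $|\nabla f-\nabla f_n|\le T^{-4}$. ∎

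## B Proof of Lemma 4.1

Separation follows from a union bound over pairs.

For $1\le j\le M$, let $k\le Cj^{1/d}$ be least with $\dim\mathcal P_k>j$. Let $\varphi(z)$ be the vector of monomials of degree at most $k$, divided by $\sqrt{\dim\mathcal P_k}$, so that $|\varphi|\le1$. Put

$$s_j=\big(j/(C_1M)\big)^4,\qquad\tau_j=(s_j/C_2)^k,$$

where $C_1,C_2$ are large constants.

Fix a set of $j$ indices and reveal its points in order. At each stage some unit vector is orthogonal to the earlier vectors $\varphi(z)$. By (P2) and (P3), the next vector lies within $\tau_j$ of their span with conditional probability at most $Cs_j$. The probability that this happens at least $j/2$ times, for some set of $j$ indices, is at most

$$(eM/j)^j\,2^j\,(Cs_j)^{j/2}\le\big(j/(2M)\big)^j.$$

These bounds sum to $O(1/M)$. So w.h.p. every $J$ of size $j$ has a subset $J'$ with $|J'|\ge j/2$ and $\operatorname{vol}(J')\ge\tau_j^{|J'|}$. Here $\operatorname{vol}$ is the volume of the parallelepiped spanned by the vectors $\varphi(z)$.

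Choose $J''\subset J'$ to maximise $\operatorname{vol}(J'')\,\tau_j^{-2|J''|}$. Volumes are at most one, so comparison with $J'$ gives $|J''|\ge j/4$. Comparison with $J''\setminus\{z\}$ shows that each $\varphi(z)$, $z\in J''$, is at distance at least $\tau_j^2$ from the span of the others. Hence $J''$ has Lagrange polynomials $\ell_z\in\mathcal P_k$ with $\|\ell_z\|_\infty\le\tau_j^{-2}$. The polynomial

$$w\mapsto1-\sum_{z\in J''}\ell_z(w)\frac{\langle w-x,z-x\rangle}{|z-x|^2}$$

vanishes on $J''$ and equals one at $x$. It has degree at most $k+1$ and supremum at most $CM\tau_j^{-2}/\operatorname{dist}(x,J'')$.

Repeat on $J\setminus J''$ until $J$ is exhausted, and multiply the $O(\log M)$ polynomials obtained. The successive values of $j$ decrease geometrically. The degrees therefore sum to $O(|J|^{1/d})$, and the quantities $\log\tau_j^{-2}\le Cj^{1/d}\log(CM/j)$ sum to $O(M^{1/d})$. By separation, all but at most one of the groups are at distance at least $M^{-3}/2$ from $x$. This gives the stated bound. ∎

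## C Proof of Lemma 4.2

Let $g_1,\dots,g_r$ be a real basis of $W$ that is orthonormal for the coefficient inner product. We first find one complex point at which their Jacobian is well conditioned.

Fix a large integer $R$ depending only on $c$ and $d$, and let $B=[-R,R]^d$. For $t\in[0,2\pi]^d$ define

$$\Psi(z)=n^{-d/2}\Big(g_j\big(e^{i(t+z/n)}\big)\Big)_{j\le r},\qquad z\in\mathbb C^d,$$

with the exponential taken coordinatewise. For $n\ge R$ and a suitable $t$, the following hold.

1. $|\partial^\alpha\Psi|\le2^{d/2}$ on $\mathbb R^d$ for every $\alpha$, by Bessel's inequality.
2. $\int_B|\langle\Psi,h\rangle|^2\le(2\pi)^d$ for every unit vector $h$, by Parseval's identity.
3. $\int_B|\Psi|^2\ge c(2R)^d$, by averaging over $t$.

We claim that, for large $n$, the least singular value of $D\Psi$ is at least some $c'>0$ at a real point, with $c'$ independent of $n$ and $W$.

Suppose not, and take a sequence of counterexamples with $n\to\infty$ and $c'\to0$. Embed each range isometrically in $\ell^2$ so that the $j$th Taylor coefficient, in a fixed enumeration, lies in the first $j$ coordinates. By property 1, a subsequence converges locally uniformly to an entire map, again written $\Psi$. The limit has properties 1–3. It also satisfies $\operatorname{rank}D\Psi<d$ on $\mathbb R^d$, and hence on $\mathbb C^d$.

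Near a point of maximal rank, the constant rank theorem shows that $\Psi$ is a function of at most $d-1$ holomorphic coordinates. At each point there, its derivatives of order at most $k$ span a space of dimension at most $(k+1)^{d-1}$. This is a statement about the vanishing of minors, so by analyticity it also holds at $0$.

Take $k=8dR$. By property 1 and Taylor's theorem, on $B$ the map $\Psi$ is within $2^{d/2}e^{-R}$ of that span at $0$. Properties 2 and 3 now give

$$c(2R)^d\le(2\pi)^d(8dR+1)^{d-1}+(4R)^de^{-2R}.$$

This is false for large $R$, which proves the claim.

By Cauchy–Binet, some $d\times d$ minor $\Delta$ of the matrix $(\partial_ag_j)$ has modulus at least $n^{-C}$ at a point of the unit torus. It is a real polynomial of degree at most $dn$. By (P2), $\sup_{\mathcal X}|\Delta|\ge e^{-Cn}$. By (P3), $|\Delta(x)|\ge s^{dn}e^{-Cn}$ with probability at least $1-Cs$.

The $g_j$ and their gradients are bounded by $n^C$ on $\mathcal X$. At such a point $x$, therefore, $\max_j|\langle\nabla g_j(x),v\rangle|\ge s^{dn}e^{-C'n}|v|$ for every $v$. Normalising the appropriate $\pm g_j$ in $L^2$ completes the proof. ∎
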